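# Sharp Limits of Disturbance Decoupling in Adaptive Platoons With a Latency Below the Time Headway

Claude

*Autonomous unpublished manuscript*

**Abstract**—With instantaneous information, concurrent learning drives every spacing error of a platoon to zero for any bounded leader input, although the powertrain constants are unknown. We determine how much of this disturbance decoupling survives when all information about a predecessor arrives with a known latency $\delta$, smaller than the time headway $h$. The setting is noise-free, and errors are asymptotic in time and worst-case over leader inputs of bounded size. If all errors must meet a fixed tolerance, every deterministic strategy leaves at least $\log_{h/\delta}N-O(1)$ of $N$ followers without decoupling. If all errors are finite, their exponential decay factor along the platoon is at least $(\delta/h)e^{1-\delta/h}$. Each bound is attained by a concurrent learning design that stores one sample per vehicle and relays the leader's acceleration; the first is attained for every tolerance above an explicit threshold. Under string stable linear predecessor following with finite errors, no vehicle is decoupled, and the best decay in the vehicle index $k$ is $\exp(-\Theta(k^{1/3}))$.

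**Index Terms**—Longitudinal platooning, disturbance decoupling, concurrent learning, latency, fundamental limitations.

## I. Introduction

In Cooperative Adaptive Cruise Control (CACC), each vehicle combines its own measurements with messages from its predecessor to hold a speed-dependent gap. Wijnbergen and Besselink [1] treated this task as one of disturbance decoupling: with a constant time headway, the spacing error can be made to vanish whatever the predecessor does.

The decoupling controller depends on the powertrain time constant, which is uncertain. Wen, Liu, Wang and Baldi [2] removed this dependence using Model Reference Adaptive Control (MRAC) and Concurrent Learning (CL) [3]. In their design, one non-zero stored sample makes both the spacing error and the estimation error converge to zero. They also observe that decoupling carries the result from a pair of vehicles to a platoon of any length. A later composite design [4] avoids measuring the derivative of the acceleration. The guarantees in [2], [4] assume that the predecessor's current state is available.

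Delays have mainly been handled in two ways. One keeps the spacing policy and asks for string stability, which leads to conditions relating headway and latency [5]. The other changes the regulated quantity or synchronizes the vehicles. Examples are delay-based policies [6], delayed policies that can be tracked exactly under actuation delay [7], and the use of a common delay by all vehicles [8], [9]. Impossibility results for string stability are known for linear [10], [11] and nonlinear [12] controllers. To our knowledge, it has not been determined how many vehicles can still track the *original* policy exactly, or how quickly the remaining errors can decrease along the platoon.

This work answers both questions for a latency $0<\delta<h$ per vehicle. Let
$$
R=\frac h\delta,\qquad q=\frac\delta h\,e^{1-\delta/h}<1,\qquad
\Phi_m(B)=\frac{\sqrt{2B}}{\delta}\sum_{j=1}^m\sqrt j\,R^{m-j}. \tag{1}
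$$
For worst-case asymptotic errors under a leader input bounded by one, we prove the following.

1. For a fixed error tolerance $B$ above an explicit threshold, the least number of non-decoupled followers among $N$ is $\log_RN+O(1)$. As $B\to\infty$, the longest platoon with at most $m$ such followers has length $(1+o(1))\Phi_m(B)$, uniformly in $m$.
2. Among strategies with finite errors, the best exponential decay factor along the platoon is exactly $q$.
3. Within string stable linear predecessor following with finite errors, no follower is decoupled, and the best decay is $\exp(-\Theta(k^{1/3}))$.

The lower bounds in 1) and 2) allow nonlinear controllers, known time constants, unbounded follower inputs and arbitrary messages. The matching designs do not know the time constants and transmit one more scalar signal than [2].

Section II states the problem, Section III proves the general lower bounds, and Section IV attains them. Section V treats linear predecessor following. A numerical example and conclusions are in Sections VI and VII.

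## II. Control Problem Statement

We use the model of [2], with a leader $k=0$ and followers $1\le k\le N$, where $N$ may be infinite:
$$
\dot s_k=v_k,\qquad \dot v_k=a_k,\qquad \tau_k\dot a_k=-a_k+u_k. \tag{2}
$$
Here $s_k,v_k,a_k$ are position, velocity and acceleration, and $\tau_k>0$ is unknown. The spacing error is
$$
e_k=s_{k-1}-s_k-hv_k. \tag{3}
$$
For $t\le0$ each vehicle moves at a constant speed, and the leader's speed is known to all. For $t>0$ the leader applies any measurable input with $|u_0|\le1$. Other input bounds follow by rescaling positions.

Fix the time constants and the initial data. A *strategy with latency* $\delta>0$ is any deterministic rule that assigns follower motions to each leader input and satisfies
$$
u_0=u_0'\ \text{on }[0,T]\quad\Longrightarrow\quad s_k=s_k'\ \text{on }[0,T+k\delta] \tag{4}
$$
for all $T\ge0$ and all $k$. Its performance is measured by
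$$
\varepsilon_k=\sup_{|u_0|\le1}\ \limsup_{t\to\infty}|e_k(t)|.
$$
Follower $k$ is *decoupled* if $\varepsilon_k=0$. For $\delta=0$, all followers can be decoupled [2].

**Control Problem:** Among strategies with latency $\delta$:

1. for finite $N$ and a tolerance $B>0$, keep all $\varepsilon_k\le B$ and minimize the number of non-decoupled followers;
2. for $N=\infty$, keep all $\varepsilon_k$ finite and make them decay as fast as possible in $k$.

**Remark 1 (Scope of (4)).** Condition (4) holds whenever everything a vehicle learns about the vehicles ahead, by radar or radio, comes from its predecessor and is at least $\delta$ old. Information from behind is unrestricted. Additional actuation delays or input limits preserve (4), so the lower bounds cover them too.

**Remark 2 (Finite errors).** Some bound on every error is needed. Otherwise vehicle 1 could ignore the leader, and all other followers could trivially be decoupled.

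We write $p$ for the Laplace variable and $\|\cdot\|_r$ for the $\mathcal L_r$ norm. The symbol $G$ denotes both $1/(1+hp)$ and convolution with $h^{-1}e^{-t/h}$, $t\ge0$. Impulse and step responses are extended by zero to $t<0$. Positive constants $c,C$ may change from line to line and do not depend on the vehicle index.

Let $T_k$ be the $k$th partial sum of independent exponential variables of mean $h$, with $T_0=0$. Then $(G^kf)(t)=\mathbb E f(t-T_k)$. Define
$$
\rho_k(t)=\mathbb E(t-T_k)_+,\qquad I_k(t)=\int_0^t\rho_k=\tfrac12\mathbb E(t-T_k)_+^2 .
$$
Both functions are nondecreasing in $t$ and nonincreasing in $k$. Since $x_+^2\le4p^{-2}e^{px-2}$ for $p>0$,
$$
I_k(t)\le 2p^{-2}e^{pt-2}(1+hp)^{-k}. \tag{5}
$$
Finally, put $\psi(p)=(1+hp)e^{-\delta p}$. For $\delta<h$, differentiation gives
$$
\max_{p\ge0}\psi(p)=\psi(\delta^{-1}-h^{-1})=1/q. \tag{6}
$$

## III. Lower Bounds for Arbitrary Platooning Strategies

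We first extract linear relations from an arbitrary strategy. Let $\sigma_0$ be the leader's position response to a unit step, so that $\hat\sigma_0(p)=p^{-3}(1+\tau_0p)^{-1}$.

**Lemma 1.** *Suppose a strategy with latency $\delta$ has all $\varepsilon_k$ finite. Then there are functions $d_k$ with $\|d_k\|_\infty\le\varepsilon_k$ such that the solutions of*
$$
h\dot\sigma_k+\sigma_k=\sigma_{k-1}-d_k,\qquad\sigma_k(0)=0, \tag{7}
$$
*vanish on $[0,k\delta]$. In particular, $d_k=0$ almost everywhere on $[0,(k-1)\delta]$.*

*Proof.* Fix a finite $n\le N$ and $\eta>0$. We claim that there are a time $T$ and a leader input on $[0,T]$ such that every continuation satisfies
$$
|e_k(t)|\le\varepsilon_k+\eta\qquad(t\ge T,\ k\le n).
$$
Otherwise, any input on any $[0,T]$ can be continued so as to violate one of these bounds at some $t\ge T$. Keep that continuation up to time $t+1$ and repeat. By (4), later choices do not remove earlier violations. The resulting input violates the bound for one fixed $k$ at arbitrarily large times, which contradicts the definition of $\varepsilon_k$.

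Now continue the input after $T$ by $+1$ and by $-1$. With superscripts marking the two motions, set
$$
\sigma_k(t)=\tfrac12(s_k^+-s_k^-)(T+t),\qquad d_k(t)=\tfrac12(e_k^+-e_k^-)(T+t).
$$
For $k=0$ this is the step response above. For $1\le k\le n$, (3) gives (7), condition (4) gives $\sigma_k=0$ on $[0,k\delta]$, and $\|d_k\|_\infty\le\varepsilon_k+\eta$.

The solution of (7) is
$$
\sigma_k=G^k\sigma_0-\sum_{l=1}^kG^{k-l+1}d_l. \tag{8}
$$
Let $\eta\to0$ and $n\to N$, and take a diagonal subsequence along which every $d_l$ converges weak-$*$ in $\mathcal L_\infty$. By (8), each $\sigma_k$ converges pointwise, so the limit has the required properties. ∎

Let $\Theta$ be exponential with mean $\tau_0$ and independent of $T_k$. Jensen's inequality gives
$$
(G^k\sigma_0)(t)=\tfrac12\mathbb E(t-T_k-\Theta)_+^2\ge\tfrac12(t-kh-\tau_0)_+^2. \tag{9}
$$
Since $G$ does not increase the $\mathcal L_\infty$ norm, (8) also gives
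$$
\sigma_k(t)=0\quad\Longrightarrow\quad(G^k\sigma_0)(t)\le\varepsilon_1+\dots+\varepsilon_k. \tag{10}
$$

**Theorem 1.** *Let $0<\delta<h$ and $N<\infty$. Suppose a strategy with latency $\delta$ has all $\varepsilon_k\le B$ and at most $m$ non-decoupled followers. Then $m\ge1$ and*
$$
N\le\sum_{j=1}^mR^{m-j}\,\frac{\sqrt{2jB}+h+\tau_0}{\delta}
\le\Big(1+\frac{h+\tau_0}{\sqrt{2B}}\Big)\Phi_m(B). \tag{11}
$$
*In particular, $m\ge\log_RN-C$, where $C$ depends only on $B,h,\delta,\tau_0$.*

*Proof.* Vehicle 1 is not decoupled, because (10) gives $\varepsilon_1\ge(G\sigma_0)(\delta)>0$. The bound (11) increases with $m$, so we may assume that the non-decoupled followers are exactly $1=k_1<\dots<k_m$. Put $n_{j-1}=k_j-1$ for $j\le m$, and $n_m=N$.

For $k_j<k\le n_j$ we have $d_k=0$, and hence $\sigma_{k-1}=\sigma_k+h\dot\sigma_k$. Start from $\sigma_{n_j}$, which vanishes on $[0,n_j\delta]$, and apply this identity repeatedly. It follows that $\sigma_{k_j}$ vanishes on the same interval. By (9) and (10),
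$$
\tfrac12(n_j\delta-k_jh-\tau_0)_+^2\le jB.
$$
Substituting $k_j=n_{j-1}+1$ yields
$$
n_j\le Rn_{j-1}+\frac{\sqrt{2jB}+h+\tau_0}{\delta}.
$$
Iteration from $n_0=0$ proves (11). The last assertion holds because $\sum_j\sqrt jR^{-j}<\infty$. ∎

The next bound holds even if the first vehicles accept arbitrarily large finite errors to help those behind them.

**Theorem 2.** *Let $0<\delta<h$ and $N=\infty$. Every strategy with latency $\delta$ and all $\varepsilon_k$ finite satisfies*
$$
\limsup_{k\to\infty}\varepsilon_k^{1/k}\ge q.
$$

*Proof.* Suppose that $\varepsilon_k\le Cr^k$ for some $0<r<q$. Transforming (8) gives, for $\operatorname{Re}p>0$,
$$
(1+hp)^k\hat\sigma_k(p)=\hat\sigma_0(p)-\sum_{l=1}^k(1+hp)^{l-1}\hat d_l(p). \tag{12}
$$
Because $d_l$ vanishes before time $(l-1)\delta$,
$$
\big|(1+hp)^{l-1}\hat d_l(p)\big|\le\frac{\varepsilon_l\,|\psi(p)|^{l-1}}{\operatorname{Re}p}.
$$
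The sum in (12) therefore converges locally uniformly to an analytic function $F$ on the open set $\{\operatorname{Re}p>0,\ r|\psi(p)|<1\}$. By (6), this set contains the whole positive real axis, and $|F(p)|\le C/p$ on that axis.

By (8), $|\sigma_k(t)|\le t^2/2+\sum_l\varepsilon_l$. Since $\sigma_k$ vanishes before time $k\delta$, for each real $p>0$ there is $C_p$ with
$$
\big|(1+hp)^k\hat\sigma_k(p)\big|\le C_p\,k^2\psi(p)^k .
$$
For large $p$ we have $\psi(p)<1$, so (12) gives $F(p)=\hat\sigma_0(p)$. By analyticity, this equality holds for every $p>0$. But $\hat\sigma_0(p)\sim p^{-3}$ as $p\downarrow0$, contradicting $|F(p)|\le C/p$. ∎

**Remark 3 (Latency at or above the headway).** Let $\delta\ge h$. Applying (10) at $t=Nh$ and using the central limit theorem gives
$$
\sum_{k\le N}\varepsilon_k\ge\tfrac12\mathbb E(Nh-T_N-\Theta)_+^2\ge\big(h^2/4-o(1)\big)N .
$$
Finite errors then cannot tend to zero along the platoon. Under a fixed tolerance, a positive fraction of the followers is not decoupled. The designs below therefore need $\delta<h$.

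## IV. Concurrent Learning Design Attaining the Bounds

Each vehicle now transmits its own acceleration and forwards the leader's acceleration as soon as it receives it. At time $t$, vehicle $k$ thus knows $a_0$ up to time $t-k\delta$.

A message needs time $\delta$ to pass one vehicle, whereas a maneuver needs time $h$ on average. A vehicle far from the leader can therefore postpone its response at little cost, until many vehicles behind it have received the message. We call such a vehicle a *buffer*. Waiting for a common delay is the idea of [8], [9]; the issue here is where to wait and for how long.

### A. First Step: Reference Motions

A *schedule* is a sequence of integers $0=n_0<n_1<\cdots$. Block $j$ consists of vehicles $n_{j-1}+1,\dots,n_j$. Its buffer is $k_j=n_{j-1}+1$, and its waiting time is $D_j=n_j\delta$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[\delta,\infty)$. Put $\chi_j(t)=\chi(t-D_j)$, $y_0(t)=t_+$, and
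$$
y_k=\begin{cases}\chi_j\cdot Gy_{k-1},&k=k_j,\\ Gy_{k-1},&k\text{ is not a buffer}.\end{cases} \tag{13}
$$
The reference motions are
$$
\bar s_k(t)=s_0(0)+v_0(0)(t-kh)+(y_k*a_0)(t). \tag{14}
$$
Thus $\bar s_0=s_0$, and the reference spacing errors are
$$
\bar s_{k-1}-\bar s_k-h\dot{\bar s}_k=\kappa_k*a_0,\qquad\kappa_k=y_{k-1}-y_k-h\dot y_k. \tag{15}
$$

**Lemma 2.** *For every schedule and every $k\ge1$, the function $y_k$ is smooth and vanishes for $t\le k\delta$. Moreover, $0\le y_k\le\rho_k$ and $y_k'',y_k'''\in\mathcal L_1$. If $k$ is not a buffer, then $\kappa_k=0$. If $k=k_j$, then*
$$
\|\kappa_k\|_1\le\int_0^{D_j+\delta}y_{k-1}+h\rho_k(D_j+\delta)\le2I_{k-1}(D_j+\delta). \tag{16}
$$
*Finally, $\sup_{k\ge1}(\|y_k''\|_1+\|y_k'''\|_1)<\infty$ provided that*
$$
\sum_{j:\,k_j\ge3}I_{k_j-3}(D_j+\delta)<\infty. \tag{17}
$$

*Proof.* The operator $G$ is positive and causal. Hence $0\le y_k\le\rho_k$, and $y_k$ vanishes up to time $D_j\ge k\delta$ when $k$ is in block $j$. The function $y_1$ is smooth and equals $t-h+he^{-t/h}$ for large $t$. Each later step applies $G$ and, at a buffer, subtracts the smooth compactly supported function
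$$
r_j=(1-\chi_j)\,Gy_{k_j-1}.
$$
This proves smoothness and integrability.

Since $(1+h\,d/dt)Gf=f$, we have $\kappa_k=0$ away from buffers. At $k=k_j$,
$$
\kappa_k=(1-\chi_j)y_{k-1}-h\dot\chi_j\,Gy_{k-1}.
$$
The first inequality in (16) follows from $\int\dot\chi_j=1$ and $Gy_{k-1}\le\rho_k$. The kernel of $G$ is at most $1/h$, so $h\rho_k\le I_{k-1}$. This gives the second inequality.

For the last assertion, let $f_k=Gy_{k-1}$. We claim that, on $t>0$,
$$
|f_k^{(l)}|+|y_k^{(l)}|\le C\rho_{k-l}\qquad(0\le l\le3,\ k\ge\max\{l,1\}).
$$
This follows by induction on $l$, using $hf_k^{(l)}=y_{k-1}^{(l-1)}-f_k^{(l-1)}$ and Leibniz's rule in (13). Consequently $\|r_j^{(l)}\|_1\le CI_{k_j-3}(D_j+\delta)$ whenever $k_j\ge3$ and $l\le3$. For $k\ge3$,
$$
y_k=G^{k-2}y_2-\sum_{j:\,3\le k_j\le k}G^{k-k_j}r_j .
$$
Differentiate two and three times. Since $G$ does not increase the $\mathcal L_1$ norm, (17) gives the uniform bound. ∎

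### B. Second Step: Adaptive Tracking of a Virtual Predecessor

Vehicle $k$ replaces the unavailable position $s_{k-1}(t)$ by
$$
w_k(t)=s_{k-1}(t-\delta)+\bar s_k(t)+h\dot{\bar s}_k(t)-\bar s_{k-1}(t-\delta). \tag{18}
$$
By (14), the last three terms equal $\delta v_0(0)$ plus the convolution of $a_0$ with $y_k+h\dot y_k-y_{k-1}(\cdot-\delta)$. This kernel vanishes up to time $k\delta$. Hence $w_k,\dot w_k,\ddot w_k$ use only information available at time $t$. Positions enter the controller only through $s_{k-1}(t-\delta)-s_k(t)$, which follows from the delayed gap and the vehicle's own velocity.

Choose $\theta_1,\theta_2,\gamma_1,\gamma_2>0$. Let $P>0$ solve $\bar A^\top P+P\bar A=-\mathrm{Id}$, where $\bar A=\begin{bmatrix}0&1\\-\theta_1&-\theta_2\end{bmatrix}$. Define
$$
z_k=w_k-s_k-hv_k,\qquad\zeta_k=[z_k\ \ \dot z_k]^\top,\qquad
\phi_k=\frac{\theta_1z_k+\theta_2\dot z_k+\ddot w_k-a_k}{h}.
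$$
Each vehicle stores one sample $(a_k^*,\dot a_k^*,u_k^*)$ of its own dynamics, with $\dot a_k^*\ne0$, and applies
$$
\begin{aligned}
u_k&=a_k+\hat\tau_k\phi_k,\\
\dot{\hat\tau}_k&=\gamma_1h\,[0\ \ 1]P\zeta_k\,\phi_k-\gamma_2\dot a_k^*\big(\hat\tau_k\dot a_k^*-u_k^*+a_k^*\big).
\end{aligned} \tag{19}
$$
The controller structure and the Lyapunov function below are taken from [2]. As in [4], the stored residual is evaluated at the current estimate.

**Lemma 3.** *For any positive time constants, any initial estimates and any bounded leader input, (18)–(19) give $\hat\tau_k\to\tau_k$ and*
$$
e_k-\kappa_k*a_0\to0,\qquad a_k-y_k''*a_0\to0,\qquad\dot a_k-y_k'''*a_0\to0 \tag{20}
$$
*as $t\to\infty$, for every $k\ge1$. In particular, $\varepsilon_k\le\|\kappa_k\|_1$.*

*Proof.* Let $\tilde\tau_k=\hat\tau_k-\tau_k$. From (2) and (19),
$$
\dot\zeta_k=\bar A\zeta_k-h\,[0\ \ 1]^\top\frac{\tilde\tau_k}{\tau_k}\phi_k,\qquad u_k^*-a_k^*=\tau_k\dot a_k^* .
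$$
Therefore $V=\zeta_k^\top P\zeta_k+\tilde\tau_k^2/(\gamma_1\tau_k)$ satisfies
$$
\dot V=-|\zeta_k|^2-\frac{2\gamma_2(\dot a_k^*)^2}{\gamma_1\tau_k}\tilde\tau_k^2 .
$$
In particular, $\zeta_k$ and $\hat\tau_k$ are bounded. The equation for $a_k$ is then linear with locally bounded coefficients, so solutions exist for all time. Both $\zeta_k$ and $\tilde\tau_k$ tend to zero exponentially.

Put $\tilde s_k=s_k-\bar s_k$, so that $\tilde s_0=0$. By (18),
$$
\tilde s_k(t)+h\dot{\tilde s}_k(t)=\tilde s_{k-1}(t-\delta)-z_k(t). \tag{21}
$$
Induction on $k$, using (21) and its derivative, shows that $\tilde s_k,\dot{\tilde s}_k,\ddot{\tilde s}_k\to0$. Together with (15), this proves the first two limits in (20).

By Lemma 2, the signals $a_k$, $\ddot w_k$ and $\phi_k$ are then bounded. Hence $\ddot z_k\to0$, and differentiating (21) twice proves the third limit. The bound on $\varepsilon_k$ follows because $|u_0|\le1$ implies $|a_0|\le1$. ∎

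### C. Third Step: Placement of the Buffers

By Lemmas 2 and 3, every follower other than a buffer is decoupled. It remains to choose the schedule. Define
$$
B_*=2\sup_{k\ge1}I_{k-1}\big((k+1)\delta\big).
$$

**Theorem 3.** *Let $0<\delta<h$. Then $B_*<\infty$, and $B_*=4\delta^2$ if $\delta\le h/e$. Each of the following properties is achieved by (13), (14), (18), (19) with a suitable schedule, independent of $N$ and of the time constants.*

1. *$\varepsilon_k\le Cq^k$ for all $k$.*
2. *All $\varepsilon_k\le B_*$, and for every $N$ at most $\log_RN+C$ of the first $N$ followers are not decoupled.*
3. *Given $\eta\in(0,1)$ and any sufficiently large $B$ (depending on $\eta,h,\delta$), all $\varepsilon_k\le B$. For every $m\ge1$, at most $m$ of the first $n_m$ followers are not decoupled, where $n_m\ge(1-\eta)\Phi_m(B)$.*

*In each case $\hat\tau_k\to\tau_k$, and $\limsup_{t\to\infty}(|a_k|+|\dot a_k|)$ is bounded uniformly over $k$ and $|u_0|\le1$.*

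*Proof.* By Lemmas 2 and 3, it suffices to estimate (16) and verify (17).

*Item 1).* Take $n_j=j$. By (5) with $p=\delta^{-1}-h^{-1}$, and by (6), both $I_{k-1}((k+1)\delta)$ and $I_{k-3}((k+1)\delta)$ are $O(q^k)$. This proves item 1), condition (17), and $B_*<\infty$.

Bounding the kernel of $G$ by $1/h$ also gives $I_k(t)\le t^{k+2}/((k+2)!\,h^k)$. Consecutive terms of the sequence $n^n/n!$ have ratio at most $e$, so
$$
2I_{k-1}\big((k+1)\delta\big)\le4\delta^2(e\delta/h)^{k-1}, \tag{22}
$$
with equality for $k=1$. Hence $B_*=4\delta^2$ when $\delta\le h/e$.

*Geometric continuation.* For items 2) and 3), we prescribe $n_1,\dots,n_J$ and continue with
$$
n_j=\big\lfloor R(k_j-k_j^{2/3})\big\rfloor,\qquad j>J. \tag{23}
$$
Since $R>1$ and $k_j=n_{j-1}+1$, we have $n_j\ge Rn_{j-1}(1-2n_{j-1}^{-1/3})$. If $n_J$ is large, induction gives $n_j\ge\sqrt R\,n_{j-1}$. Then $\sum_{j>J}n_{j-1}^{-1/3}=O(n_J^{-1/3})$, and so
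$$
n_j\ge\big(1-O(n_J^{-1/3})\big)R^{j-J}n_J\qquad\text{uniformly in }j\ge J. \tag{24}
$$

For $k=k_j$ with $j>J$, we have $D_j+\delta\le h(k-k^{2/3}+1)$. Apply (5) with $hp=k^{-1/3}$, and use $\ln(1+x)\ge x-x^2/2$. This gives
$$
I_{k-1}(D_j+\delta)\le I_{k-3}(D_j+\delta)\le2e^2h^2k^{2/3}e^{-k^{1/3}/2}. \tag{25}
$$
Thus (17) holds, and the errors of all buffers with $j>J$ are as small as desired when $n_J$ is large.

*Item 2).* Take $n_j=j$ for $j\le J$, with $J$ large and fixed. The first $J$ errors are at most $B_*$ by (16), and the others are at most $B_*$ by (25). By (24), at most $\log_RN+C$ buffers are among the first $N$ followers.

*Item 3).* Let $x_m=\sum_{j\le m}\sqrt jR^{-j}$, and fix $J$ with $x_J\ge(1-\eta/3)x_\infty$. Put $B'=(1-\eta/3)^2B$ and $A_j=\sqrt{2jB'}$, and choose
$$
n_j=\big\lfloor(k_jh+A_j)/\delta\big\rfloor,\qquad j\le J.
$$
Then $n_j\ge Rn_{j-1}+A_j/\delta$, so $n_m\ge\Phi_m(B')=(1-\eta/3)\Phi_m(B)$ for $m\le J$. For large $B$, (24) and the choice of $J$ give
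$$
n_m\ge(1-\eta/3)^3\Phi_m(B)\ge(1-\eta)\Phi_m(B)\qquad(m>J).
$$

It remains to bound the errors of the first $J$ buffers. Let $j\le J$, $k=k_j$ and $t=D_j+\delta$. As $B\to\infty$, we have $k=O(\sqrt B)$ and $t=kh+A_j+O(1)$. The term $h\rho_k(t)$ in (16) is at most $ht=O(\sqrt B)$. For $j=1$, the integral in (16) equals $t^2/2=B'+O(\sqrt B)$.

For $j\ge2$, let $k'=k_{j-1}$. Then $y_{k-1}=G^{k-1-k'}y_{k'}$, where $y_{k'}\le\rho_{k'}$ and $y_{k'}$ vanishes before $D_{j-1}$. With $T'=T_{k-1}-T_{k'}$, which is independent of $T_{k'}$,
$$
\begin{aligned}
\int_0^ty_{k-1}&\le\mathbb E\big(I_{k'}(t-T')-I_{k'}(D_{j-1})\big)_+\\
&\le\tfrac12\,\mathbb E\,\big|(t-T_{k-1})_+^2-(D_{j-1}-T_{k'})_+^2\big| .
\end{aligned}
$$
Write $t-T_{k-1}=A_j+X$ and $D_{j-1}-T_{k'}=A_{j-1}+Y$. Since $T_l$ has mean $lh$ and variance $lh^2$, both $\mathbb EX^2$ and $\mathbb EY^2$ are $O(\sqrt B)$. For $A\ge0$ we have $|(A+x)_+^2-A^2|\le2A|x|+x^2$. Therefore
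$$
\int_0^ty_{k-1}\le\tfrac12(A_j^2-A_{j-1}^2)+O(B^{3/4})=B'+O(B^{3/4}).
$$
By (16), $\varepsilon_k\le B'+O(B^{3/4})\le B$ for large $B$. ∎

**Remark 4 (Sharpness).** By Theorems 1 and 3, the optimum in item 1) of the Control Problem is $\log_RN+O(1)$ for every fixed $B\ge B_*$. The same theorems show that the maximal length with at most $m$ non-decoupled followers is $(1+o(1))\Phi_m(B)$ as $B\to\infty$, uniformly in $m$. By Theorems 2 and 3, the minimum of $\limsup_k\varepsilon_k^{1/k}$ in item 2) is $q$. Knowing the time constants improves none of these three asymptotic laws.

The implementation is collected below.

> **Buffered CL strategy for vehicle $k$**
>
> *Offline:* choose a schedule, compute $y_{k-1},y_k$ from (13), and store a sample with $\dot a_k^*\ne0$.
>
> 1. Acquire the delayed predecessor state and $a_0(t-k\delta)$. Transmit the latter together with $a_k(t)$.
> 2. Form the virtual predecessor (18) and its first two derivatives.
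> 3. Compute $u_k$ and update $\hat\tau_k$ by (19).

## V. Linear Platooning Without Relay

After learning, each vehicle in [2] responds to its predecessor through the fixed filter $G$. We now ask what this architecture can achieve under latency, allowing a different filter of unrestricted order at every position.

A strategy is *string stable linear predecessor following* if, for every leader input and every $k\ge1$,
$$
s_k-\Gamma_ks_{k-1}\to0,\qquad v_k-\Gamma_kv_{k-1}\to0\qquad(t\to\infty).
$$
Here $\Gamma_k(p)=e^{-\delta p}H_k(p)$, where $H_k$ is a causal, exponentially stable convolution filter with $|H_k(\mathrm i\omega)|\le1$ for all real $\omega$. By the maximum principle, $|\Gamma_k(p)|\le e^{-\delta\operatorname{Re}p}$ on the right half-plane.

We use two classical inequalities. If $W$ is bounded and analytic on the right half-plane and $p_0>0$, the Poisson–Jensen inequality [13] states that
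$$
\ln|W(p_0)|\le\frac1\pi\int_{\mathbb R}\frac{p_0\ln|W(\mathrm i\omega)|}{p_0^2+\omega^2}\,d\omega. \tag{26}
$$
Related integral constraints were applied to platoons in [10], [11]. Carlson's inequality [14] states that $\|f\|_1^2\le\pi\|f\|_2\|tf\|_2$ for functions on $(0,\infty)$.

**Theorem 4.** *Let $0<\delta<h$ and $N=\infty$. There are $c_1,c_2>0$, depending only on $h$ and $\delta$, with the following properties.*

1. *Under string stable linear predecessor following with all $\varepsilon_k$ finite, no follower is decoupled, and $\limsup_k\varepsilon_ke^{c_1k^{1/3}}=\infty$.*
2. *One such strategy, implemented by (19) without knowledge of the time constants, achieves $\varepsilon_k\le Ce^{-c_2k^{1/3}}$.*

*Proof.* Put $S_k=1-(1+hp)\Gamma_k$ and $\Pi_k=\Gamma_1\cdots\Gamma_k$, with $\Pi_0=1$.

*Item 1).* Under $u_0=\sin\omega t$, the error $e_k$ is asymptotically an affine function plus a sinusoid. The amplitude of this sinusoid is at most $\varepsilon_k$, so
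$$
|(S_k\Pi_{k-1})(\mathrm i\omega)|\le\varepsilon_k\,\omega^2|1+\mathrm i\tau_0\omega|. \tag{27}
$$
Telescoping gives
$$
(1+hp)^{k-1}\Pi_{k-1}=1-\sum_{l<k}(1+hp)^{l-1}S_l\Pi_{l-1}. \tag{28}
$$
By (27) and (28), $\Pi_{k-1}(0)=1$. Fix $p_0>0$ with $\psi(p_0)\le1/2$. Then $|S_k(p_0)|\ge1/2$. The analytic function $S_k\Pi_{k-1}$ is thus not identically zero, and (27) shows that $\varepsilon_k>0$.

Suppose now that $\varepsilon_k\le Ce^{-\mu k^{1/3}}$ for some $\mu>1/2$, and let $\omega_k=k^{-1/3}/h$. For $|\omega|\le\omega_k$ and $l\le k$,
$$
|1+\mathrm ih\omega|^l\le e^{lk^{-2/3}/2}\le e^{l^{1/3}/2}.
$$
On this band, (27) bounds the sum in (28) by $C\omega_k^2\sum_le^{-(\mu-1/2)l^{1/3}}$, which tends to zero. For large $k$ we obtain $|\Pi_{k-1}(\mathrm i\omega)|\ge\frac12e^{-k^{1/3}/2}$ on the band. A second use of (27) then gives, for large $k$,
$$
|S_k(\mathrm i\omega)|\le e^{-(\mu-1/2)k^{1/3}}\qquad(|\omega|\le\omega_k).
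$$
Apply (26) to $W=GS_k=G-\Gamma_k$, which is bounded by 2:
$$
-\ln\big(2(1+hp_0)\big)\le\ln2-\Big(\mu-\frac12\Big)k^{1/3}\,\frac2\pi\arctan\frac{\omega_k}{p_0}.
$$
Letting $k\to\infty$ yields
$$
\mu\le\tfrac12+\tfrac\pi2hp_0\ln\big(4(1+hp_0)\big).
$$
Any larger number serves as $c_1$.

*Item 2).* We begin with a filter that matches $G$ to second order. Let
$$
t_1=\frac{h-\delta}2,\qquad t_2=\frac{h^2}{2t_1},\qquad t_3=t_2-t_1>0,\qquad
H(p)=\frac{1+t_3p}{(1+t_1p)(1+t_2p)} .
$$
Then $\ln H=-(h-\delta)p+h^2p^2/2+O(p^3)$. Hence $S_0=1-\psi H$ is $O(p^3)$ at the origin. It is also bounded on the right half-plane, and
$$
|H(\mathrm i\omega)|\le(1+t_1^2\omega^2)^{-1/2},\qquad
|(GS_0)(\mathrm i\omega)|\le C\min\{|\omega|^3,|\omega|^{-1}\}. \tag{29}
$$

Next we raise the order of the zero while preserving the delay, using the truncation device of modified Smith predictors [15]. For $0<\alpha\le1/(4\delta)$ and $n\ge1$, write
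$$
M_n(p)=\Big(\frac p{p+\alpha/n}\Big)^n=1-\hat b_n(p).
$$
The binomial expansion gives $|b_n(t)|\le\sum_{l\ge1}\alpha^lt^{l-1}/(l!\,(l-1)!)$. Therefore
$$
\int_0^\delta|b_n|\le e^{\alpha\delta}-1\le2\alpha\delta\le\tfrac12 .
$$
Let $L_n$ be the transform of the restriction of $b_n$ to $[0,\delta]$, and put $Z_n=M_n/(1-L_n)$. The Neumann series shows that $Z_n$ is exponentially stable. Moreover,
$$
1-Z_n=\frac{\hat b_n-L_n}{1-L_n}
$$
has an impulse response that vanishes before time $\delta$. With $n=\lceil k^{1/3}\rceil$, define
$$
\Gamma_k=G(1-S_0Z_n)=e^{-\delta p}H+GS_0(1-Z_n).
$$
This filter is exponentially stable, has delay $\delta$, and satisfies $S_k=S_0Z_n$.

Since $|1-x^n|\le n|1-x|$ for $|x|\le1$, we have $|\hat b_n(\mathrm i\omega)|\le\alpha/|\omega|$. Thus $|1-Z_n(\mathrm i\omega)|\le2\alpha(|\omega|^{-1}+2\delta)$. By (29),
$$
|\Gamma_k(\mathrm i\omega)|\le(1+t_1^2\omega^2)^{-1/2}+C\alpha\min\{\omega^2,|\omega|^{-1}\},
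$$
where $C$ is independent of $\alpha$ and $k$. The difference $(1+t_1^2\omega^2/4)^{-1/2}-(1+t_1^2\omega^2)^{-1/2}$ is at least $c\min\{\omega^2,|\omega|^{-1}\}$. We can therefore fix $\alpha$ so small that
$$
|\Gamma_k(\mathrm i\omega)|\le(1+t_1^2\omega^2/4)^{-1/2}\qquad\text{for all }k,\omega. \tag{30}
$$
In particular, the filters are string stable.

To implement them, use (19) with $w_k=(1-S_0Z_n)s_{k-1}$. The filter $1-S_0Z_n$ is stable, with delay $\delta$ and unit static gain. Applying it to $v_{k-1}$ and $a_{k-1}$ gives $\dot w_k$ and $\ddot w_k$. The Lyapunov argument of Lemma 3 gives $z_k,\dot z_k\to0$, so the strategy belongs to the required class. Since $S_0$ annihilates affine signals,
$$
e_k-E_ka_0\to0,\qquad E_k=p^{-2}S_0Z_n\Pi_{k-1}.
$$

On the imaginary axis, $|Z_n|\le2$ everywhere, and $|Z_n|\le2^{1-n/2}$ for $|\omega|\le\alpha/n$. For $|\omega|\ge\alpha/n$, (30) gives $|\Pi_{k-1}|\le Ce^{-ck/n^2}$. Together these bounds yield
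$$
|E_k(\mathrm i\omega)|\le\frac{Ce^{-ck^{1/3}}}{1+\omega^2}.
$$
On the same axis, $|M_n'|\le n^2/\alpha$ and $|L_n'|\le\delta/2$. Hence $|Z_n'|\le Cn^2$ and $|\Gamma_l'|\le Cn^2$ for $l\le k$. The derivative of $p^{-2}S_0$ is $O((1+\omega^2)^{-1})$, so
$$
|E_k'(\mathrm i\omega)|\le\frac{Ckn^2}{1+\omega^2}.
$$
By Plancherel's theorem and Carlson's inequality, the impulse response of $E_k$ has $\mathcal L_1$ norm at most $C(kn^2)^{1/2}e^{-ck^{1/3}/2}$. This norm bounds $\varepsilon_k$, and the polynomial factor is absorbed by taking $c_2<c/2$. ∎

**Remark 5 (Role of the relay).** The designs of Section IV are also linear once learning is complete. They escape Theorem 4 because each vehicle uses the forwarded leader signal as well as its predecessor's motion. Their string stability guarantee is the uniform acceleration bound of Theorem 3; we do not claim a gain of at most one across each buffer.

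## VI. Numerical Example

The following figures are evaluations of the proved bounds. Take $h=0.72$ s and $\tau_0=0.2$ s as in [2], with $\delta=0.1$ s and $|u_0|\le1$ m/s². Then $R=7.2$ and $q\approx0.329$.

For a tolerance of $B=1$ m, Table I gives a schedule with three buffers. The first error bound is (16), and the other two combine (16) with (5).

**Table I. A schedule for 290 followers**

| Buffer $k_j$ | Last vehicle $n_j$ | $p$ in (5) | Bound on $\varepsilon_{k_j}$ |
|---|---|---|---|
| 1 | 9 | – | 1.00 m |
| 10 | 50 | 1.7 | 0.82 m |
| 51 | 290 | 0.5 | 0.95 m |

The other 287 followers are decoupled. With at most two non-decoupled followers, Theorem 1 gives
$$
N\le7.2\cdot\frac{\sqrt2+0.92}{0.1}+\frac{2+0.92}{0.1}<198 .
$$
For every $198\le N\le290$, the minimum number of non-decoupled followers over all strategies is therefore exactly three.

If small errors matter more than exact decoupling, one can take $n_j=j$. Then (22) gives $\varepsilon_k\le0.04\cdot0.378^{k-1}$ m, and the asymptotic decay factor is the optimal value $q$.

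## VII. Conclusions

The guarantee of [2], that every follower is decoupled, cannot be extended to any positive latency. For $\delta<h$ and a fixed tolerance of at least $B_*$, the unavoidable loss is $\log_{h/\delta}N+O(1)$ vehicles. The best decay factor of finite errors is $(\delta/h)e^{1-\delta/h}$. One stored sample per vehicle and one relayed signal suffice to reach either limit, whereas string stable linear predecessor following reaches only $\exp(-\Theta(k^{1/3}))$.

The designs assume a known constant latency, exact measurements, and no actuation delay or saturation. Their bounds concern asymptotic errors and do not cover the learning transient. Random latencies and the sharp constant in Theorem 4 remain open.
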